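# Anonymous Binary Rewards in Monotone Games: A Sharp Delay Threshold for Learning against GOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Héliou, Mertikopoulos and Zhou (2020) showed that their payoff-based policy GOLD reaches Nash equilibrium in strictly monotone games despite unbounded delays, and they left open the case of rewards without time stamps. We show that the answer can depend on how fast the *other* players learn. Suppose that a player receives binary rewards without time stamps, while its opponents have no delays and run GOLD with step-size proportional to $t^{-c}$, $3/4<c<1$, tuned as in that paper's convergence theorem. If the delays obey a known bound $o(t^c)$, a block policy converges almost surely in every strictly monotone game. If adaptively chosen delays may reach $\kappa t^c$, for any $\kappa>0$, then no policy does. The failure occurs arbitrarily close to every smooth, strongly monotone game with an interior equilibrium at which the player affects an opponent's gradient. In a pair of quadratic games it forces linear regret, although the player has a dominant strategy. For delays up to $t^\alpha$ with $\alpha>(1+2c)/3$, convergence is prevented by one fixed mechanism that sees only reward values. By contrast, every $\alpha<1$ can be tolerated with time stamps, or with noiseless rewards in strongly monotone games.

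## 1. Introduction

An advertiser who is told that a sale took place is not always told which bid produced it. The natural remedy is patience: hold a bid for much longer than the reporting delay, and credit it with whatever arrives in the meantime. This works in a passive environment. In a market, however, competitors adjust while the experiment runs, so the advertiser measures the effect of its bid together with their reaction. A Nash equilibrium is defined by the effect of the bid alone.

**Context.** Héliou, Mertikopoulos and Zhou [1] study continuous games in which the reward of round $t$ arrives $d_t=o(t^\alpha)$ rounds late, with $\alpha<1$. Their GOLD policy has no regret and converges to equilibrium in strictly monotone games. It must match each reward to an action, and the first open direction in [1] is to remove this requirement. We ask how far the two guarantees survive its removal. In particular, *can a cleverer experiment separate a player's own effect from the reaction of its opponents?*

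**Our contributions.** We let the players without delays keep running GOLD, with step-size proportional to $t^{-c}$, and we allow the delayed players any policy. The results for strictly monotone games are as follows.

| Feedback of the delayed players | Bound on the (adaptive) delays | Almost sure convergence |
|---|---|---|
| anonymous, binary or exact | known, $o(t^c)$ | achievable |
| anonymous, binary | $\kappa t^c$, any $\kappa>0$ | impossible for every policy |
| stamped, binary or exact | $O(t^\alpha)$, any $\alpha<1$ | achievable |
| anonymous, exact; game strongly monotone | $O(t^\alpha)$, any $\alpha<1$ | achievable |

The second row is the main result. The critical delay is the reciprocal of the opponents' step-size, and the obstruction persists even if the player observes all of their actions. The first row shows that the threshold is sharp. The last two show that it needs both anonymity and noise.

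**Related work.** The regret bound of [1] has been improved in [2, 3, 4]. Further results on games with delays include [2, 5] for payoff-based feedback and [6] for gradient feedback. These works use time stamps. Anonymous, aggregated feedback has been studied for a single agent in [7, 8], where holding an action over a block of rounds is the basic tool. Delays that depend on the reward appear in [9].

The closest lower bounds are those of Wan, Sun and Zhang [10]. In their model, losses can be split across rounds and only sums are observed. They prove an $\tilde\Omega(T^{2/3})$ regret bound for oblivious losses, and a linear bound for a purpose-built adversary with memory. We borrow their idea of using undelivered rewards as a buffer. Our rewards are delivered whole and seen individually, and our environment is a fixed strongly monotone game against standard learners. In this setting the outcome changes at a precise growth rate of the delay.

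Zrnic et al. [11] and Loftin et al. [12] show that particular slow zeroth-order learners act as Stackelberg leaders. In our setting, no policy can recover the information that distinguishes Nash play from leadership. The payoff term that we hide is an instance of potential-based reward shaping [13]. Our positive results combine blocking with the one-point estimator [14, 15] and the two-time-scale method [16]. We know of no earlier threshold for equilibrium learning from anonymous rewards.

## 2. The model

### 2.1 The general framework

Player $i\in\{1,\dots,N\}$ has a compact convex action set $\mathcal X^i\subset\mathbb R^{n^i}$, containing a ball of radius $r$ around a point $p^i$. Its payoff $u^i:\mathcal X=\prod_l\mathcal X^l\to[0,1]$ is concave in $x^i$ and has a Lipschitz gradient. We write $V^i=\nabla_{x^i}u^i$.

In round $t$ the players simultaneously choose a profile $\hat X_t$. The reward $\hat u^i_t$ is of one of two kinds:

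- *exact*: $\hat u_t^i=u^i(\hat X_t)$, as in [1];
- *binary* (sale or no sale): $\hat u_t^i=\mathbf 1\{U_t^i\le u^i(\hat X_t)\}$, with the $U_t^i$ independent and uniform on $[0,1]$.

A *delay mechanism* then fixes the delay $d_t^i$. It may use its own coins and everything realized so far, including round $t$. We call it *blind* if it uses only its coins and the values of that player's rewards.

With *stamped* feedback, the player receives at the end of round $t$ the pairs $(s,\hat u^i_s)$ with $s+d_s^i=t$. With *anonymous* feedback, it receives only the multiset of these values.

### 2.2 Multi-agent considerations

The players are divided into a set $\mathcal D$ of *delayed* players and a set $\mathcal P$ of *prompt* players. A prompt player $j$ has no delays and runs GOLD, which then reads

$$
\hat X_t^j=X_t^j+\delta_t\Big(Z_t^j-\frac{X_t^j-p^j}{r}\Big),\qquad
\hat V_t^j=\frac{n^j}{\delta_t}\hat u_t^jZ_t^j,\qquad
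X_{t+1}^j=\Pi\big(X_t^j+\gamma_t\hat V_t^j\big).
$$

Here $X_t^j$ is the *pivot*, the $Z_t^j$ are independent uniform unit vectors, and $\Pi$ is the Euclidean projection. The parameters are $\gamma_t=\gamma t^{-c}$ and $\delta_t=\delta t^{-b}$, with $\gamma>0$, $0<\delta\le r$, and

$$
b+c>1,\qquad 2c-2b>1,\qquad c<1. \tag{1}
$$

The first two inequalities are the delay-free conditions of [1, Theorem 2]. Together, the three imply $c>3/4$ and $c>2b>0$.

### 2.3 Regret and equilibrium

The regret of player $i$ is

$$\operatorname{Reg}^i(T)=\max_{x^i}\sum_{t\le T}\big[u^i(x^i;\hat X_t^{-i})-u^i(\hat X_t)\big].$$

For weights $\lambda^i>0$, let $\langle x,x'\rangle_\lambda=\sum_i\lambda^i\langle x^i,x'^i\rangle$. The game is *strictly monotone* if, for some weights,

$$\langle V(x')-V(x),x'-x\rangle_\lambda<0\qquad\text{whenever }x'\ne x.$$

It is *strongly monotone* if the left side is at most $-\mu\|x'-x\|_\lambda^2$ for some $\mu>0$. A strictly monotone game has a unique Nash equilibrium $x_*$ [17]. It is characterized by $\langle V^i(x_*),x^i-x_*^i\rangle\le0$ for all $i$ and $x^i$.

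Our general lower bound concerns games in which player 1 influences an opponent.

**Assumption 1.** The game $\mathcal G$ is strongly monotone, its payoffs are $C^3$, and $0<u^1<1$. For some $j\ne1$, the actions $x_*^1$ and $x_*^j$ are interior and $\nabla_{x^1}V^j(x_*)\ne0$.

**Example 1 (Kelly auctions).** Let $u^i=g^ix^i/s-x^i$, where $g^i>0$, $s=s_0+\sum_lx^l$ and $s_0>0$. The Jacobian of $(V^i/g^i)_i$ has quadratic form

$$
s^{-3}\big[2\langle x,z\rangle\langle\mathbf 1,z\rangle-s\langle\mathbf 1,z\rangle^2-s\|z\|^2\big]\le-s_0s^{-3}\|z\|^2,
$$

because $\|x\|\le s-s_0$. Also $\partial_1V^j=g^j(2x^j-s)/s^3$. After an affine rescaling of payoffs, Assumption 1 therefore holds if bidders 1 and $j$ have interior equilibrium bids and $j$'s share is not exactly one half.

## 3. The constructions

### 3.1 A payoff term that delays can hide

Under Assumption 1, choose a vector $v$ such that $h=\langle v,V^j\rangle$ satisfies $\nabla_{x^1}h(x_*)\ne0$. Let $\mathcal G_\theta$ be the game obtained by replacing $u^1$ with

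$$
u_\theta^1=u^1+\theta h. \tag{2}
$$

Fix $\theta_0>0$ and $a\in(0,1/4]$ so that, for $|\theta|\le\theta_0$, the game $\mathcal G_\theta$ is strongly monotone and $2a\le u_\theta^1\le1-2a$. Player 1's gradient at the interior point $x_*^1$ is now $\theta\nabla_{x^1}h(x_*)$. Hence $x_*$ is not an equilibrium of $\mathcal G_\theta$ when $\theta\neq0$.

**Example 2.** Let player 1 choose $x\in[-1,1]$ and player 2 choose $y\in[-3,3]$, with

$$
u_\theta^1=\frac12-\frac{x^2}{8}+\frac\theta4(x-y),\qquad u^2=1-\frac{(y-x)^2}{16}.
$$

This is (2) with $v=2$ and $\theta_0=a=1/8$. Player 1 has the strictly dominant strategy $x=\theta$, and the equilibrium is $(\theta,\theta)$.

### 3.2 Delays

We use two *reference mechanisms* for player 1: a deterministic one (case A) and a blind one (case B). In case A, let $\beta=c$ and $\kappa\in(0,1]$. In case B, let $\beta=\alpha$ and $\kappa=1$, and fix $\alpha'$ with $(1+2c)/3<\alpha'<\alpha<1$.

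Rounds $t\le\tau_0$ have no delay. The later rounds form blocks $B_k=(\tau_{k-1},\tau_k]$ of length $\lfloor\kappa\tau_{k-1}^\beta/3\rfloor$. Each reward of $B_k$ is either *early*, and delivered at $\tau_k$, or *late*, and delivered at $\tau_{k+1}$. Since $\tau_k\le2\tau_{k-1}$, every such mechanism has $d_t\le\kappa t^\beta$.

The first $m_k$ rounds of $B_k$ are its *head* and the rest are its *tail*, where

$$
m_k=4\lfloor a|B_k|/8\rfloor\quad\text{(case A)},\qquad m_k=4\lfloor\tau_{k-1}^{\alpha'}\rfloor\quad\text{(case B)}.
$$

We take $\tau_0$ large enough that $4\le m_k\le|B_k|/2$ for all $k$.

*Applying the quota $A$* means that the first $A$ ones and the first $m_k-A$ zeros of the tail are early, as far as they exist. All other rewards of the block are late. If $A$ is known by the end of the head, each delay is determined when its reward is generated.

- **Case A.** The head is early and the tail is late. We write $A_k$ for the number of ones in the head.
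- **Case B.** The mechanism applies an independent quota $A_k$ with law $\pi_k(A)\propto(m_k/4-|A-m_k/2|)_+^2$.

### 3.3 Learning with delayed, payoff-based feedback

The *epoch policy* divides time into epochs. Epoch $k$ starts at round $T_k$ and has $\ell_k=\lceil e^{\sqrt k}\rceil$ rounds, so $T_k\asymp\sqrt k\,\ell_k$. A delayed player $i$ keeps a pivot $x_k^i$ during the epoch, forms an estimate $\hat g_k^i$, and sets

$$
x_{k+1}^i=\Pi\big(x_k^i+k^{-1/4}\hat g_k^i\big). \tag{3}
$$

Let $\bar d_t$ be a deterministic bound on the delays, and let $\Delta_k=\max_{t<T_{k+1}}\bar d_t$. Given numbers $w_k\in[1/k,1]$ tending to zero, put

$$\sigma_k=rw_k^{1/5},\qquad \tilde x_k^i=x_k^i-\sigma_k(x_k^i-p^i)/r.$$

There are three variants. In the finitely many epochs that are too short for the recipe, the player plays $\tilde x_k^i$ and sets $\hat g_k^i=0$.

**(i) Anonymous rewards.** Take $w_k=\min\{1,\max\{1/k,\Delta_k/T_k^c\}\}$ and $L_k=\lceil w_k^{3/5}T_k^c\rceil$. Split the epoch into $M_k=\lfloor\ell_k/L_k\rfloor$ blocks of $L_k$ rounds, and play $\tilde x_k^i$ in any remaining rounds. In block $m$, play $\tilde x_k^i+\sigma_kZ_m^i$ for a fresh uniform unit vector $Z_m^i$. Let $R_m^i$ be the total reward received during that block, and set

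$$
\hat g_k^i=\frac{n^i}{\sigma_kL_kM_k}\sum_{m=1}^{M_k}R_m^iZ_m^i. \tag{4}
$$

**(ii) Stamped rewards.** Do the same with $w_k=1/k$ and $L_k=1$. Now $R_m^i$ is the reward generated in block $m$ if it arrives within the epoch, and zero otherwise.

**(iii) Anonymous exact rewards.** Take $w_k=1/k$. Split the second half of the epoch into windows of equal length, up to rounding, with one agreed window for each coordinate of each delayed player. Play $\tilde x_k^i$ throughout, except in the first round of the window for the coordinate vector $e$, when $\tilde x_k^i+\sigma_ke$ is played. The corresponding coordinate of $\hat g_k^i$ is

$$(\max+\min-2\,\mathrm{median})/\sigma_k,$$

computed from the rewards received in that window.

## 4. Analysis and guarantees

### 4.1 Statement and discussion of main results

In the first two theorems, player 1 has anonymous binary rewards and all other players are prompt. The policy of player 1 is arbitrary. It may be randomized, and it may use the past actions and rewards of its opponents.

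**Theorem 1.** *Let $\mathcal G$ satisfy Assumption 1, and let $x_*$ be its equilibrium.*

*(A) For each $\kappa\in(0,1]$ there is a deterministic delay sequence $d_t\le\kappa t^c$ with the following property. Suppose that a policy achieves $\hat X_t\to x_*$ almost surely in $\mathcal G$ under this sequence. Then, for every $0<|\theta|\le\theta_0$, there is a mechanism with $d_t\le\kappa t^c$ under which*

$$
\mathbb P(\hat X_t\to x_*)>0\quad\text{in }\mathcal G_\theta .
$$

*The mechanisms can be chosen so that this probability tends to $1$ as $\theta\to0$. On this event, the limit is not an equilibrium of $\mathcal G_\theta$ and player 1 has linear regret.*

*(B) If $(1+2c)/3<\alpha<1$, the same statement holds with the sequence and all the mechanisms replaced by a single blind mechanism. It satisfies $d_t\le t^\alpha$ and depends only on $\alpha$ and $c$.*

Thus no policy succeeds in both $\mathcal G$ and $\mathcal G_\theta$, even if it is told that the game is one of the two. In Example 2 we also obtain a bound that is uniform over policies and horizons.

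**Theorem 2.** *Consider Example 2 and let $\kappa\in(0,1]$. There are $\theta>0$ and delay mechanisms for $\mathcal G_0$ and $\mathcal G_\theta$, both with $d_t\le\kappa t^c$, such that for every policy and every $T$,*

$$
\mathbb E_{\mathcal G_0}[\operatorname{Reg}^1(T)]+\mathbb E_{\mathcal G_\theta}[\operatorname{Reg}^1(T)]\ge\theta^2T/64 .
$$

The converse allows any number of delayed players.

**Theorem 3.** *Let the game be strictly monotone, and let the delayed players follow the epoch policy. Then $\hat X_t\to x_*$ almost surely, under every mechanism with delays at most $\bar d_t$, in each of the following cases:*

1. *variant (i), with exact or binary rewards, if $\bar d_t=o(t^c)$ is known;*
2. *variant (ii), with exact or binary rewards, if $\bar d_t=O(t^\alpha)$ for some unknown $\alpha<1$;*
3. *variant (iii), with exact rewards, if the game is strongly monotone and $\bar d_t=O(t^\alpha)$ for some unknown $\alpha<1$.*

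*Under the delay bounds of cases 1 and 2, a single agent using the corresponding variant also has regret $o(T)$ almost surely against any fixed sequence of concave $[0,1]$-valued payoffs with uniformly bounded, uniformly Lipschitz gradients.*

Theorem 2 of [1] requires $\alpha<2c-b-1$, which is smaller than $c$. Case 1 therefore covers all of those delays without time stamps. If there are no prompt players, $c$ is a free parameter and any known $\alpha<1$ is allowed. On the other hand, by Theorem 1, a rule that reduces to GOLD with parameters (1) whenever its rewards arrive at once cannot handle anonymous binary rewards for any $\alpha>c$.

### 4.2 Analysis and sketch of proof

**Game-theoretic analysis.** The function $h$ vanishes when player $j$ plays an interior best response. Slow experiments therefore reveal the same Stackelberg payoff for every $\theta$. Fast experiments make $h$ nonzero, but they move player $j$. Up to errors with a convergent sum,

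$$
\gamma_th(\hat X_t)=\langle v,X_{t+1}^j-X_t^j\rangle
$$

while the pivot stays interior. The right side telescopes. Hence the total rewards in $\mathcal G$ and $\mathcal G_\theta$ differ by $O(|\theta|t^c)$, whatever player 1 does, and by $o(t^c)$ if the pivot converges.

**Delay analysis.** A mechanism can absorb this difference by releasing more or fewer ones among the early rewards. The batches that it delivers in $\mathcal G_\theta$ are then identical to the reference batches in $\mathcal G$. In case B, the required changes of quota are statistically hidden by the randomness of the quotas, so the mechanism need not make them.

**Below the threshold.** If $\bar d_t=o(t^c)$, there are blocks much longer than the delay and much shorter than the opponents' reaction time. The estimator (4) then measures the individual gradient.

## 5. Concluding remarks

Without time stamps, the delay that a player with binary rewards can tolerate against GOLD is set by its opponents' step-size. Our lower bounds use delays that depend on the rewards. We do not know whether delays fixed in advance in both games can prevent convergence, or whether the exponent $(1+2c)/3$ for blind mechanisms can be lowered to $c$. Theorem 3 is qualitative, and the optimal convergence rates below the threshold remain open.

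## Appendix A. Auxiliary results

Constants $C$ may depend on the game and on fixed parameters. In Appendices A–C they do not depend on $\theta$ or on the policies of the delayed players.

**Lemma A.1.** *Let $f$ have a Lipschitz gradient on $\mathcal X$, let $x\in\mathcal X$, and let $0<\sigma\le r$. For $l$ in a set $J$ of players, let $W^l=Z^l-(x^l-p^l)/r$, with independent uniform unit vectors $Z^l$. For other $l$, let $W^l=0$. Then, for $i\in J$,*

$$\mathbb E\big[(n^i/\sigma)f(x+\sigma W)Z^i\big]=\nabla_{x^i}f(x)+O(\sigma).$$

*Proof.* The point $x^l+\sigma W^l$ is a convex combination of $x^l$ and $p^l+rZ^l$, so it is feasible. Expand $f(x+\sigma W)=f(x)+\sigma\langle\nabla f(x),W\rangle+O(\sigma^2)$. Then use independence, $\mathbb EZ^i=0$ and $\mathbb E[Z^i(Z^i)^\top]=I/n^i$. ∎

Let $\mathcal F_t$ contain everything realized before round $t$, together with the round-$t$ actions of the delayed players. Write

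$$Y_t=(X_t^j)_{j\in\mathcal P},\qquad \bar X_t=(\hat X_t^{\mathcal D},Y_t),\qquad \xi_t=\hat V_t^{\mathcal P}-V^{\mathcal P}(\bar X_t).$$

By Lemma A.1 and the boundedness of rewards,

$$
\|\mathbb E[\xi_t\mid\mathcal F_t]\|\le C\delta_t,\qquad\|\xi_t\|\le C/\delta_t. \tag{A.1}
$$

Projections are nonexpansive. So, for any $\mathcal F_t$-measurable profile $q_t$ of the prompt players,

$$
\tfrac12\|Y_{t+1}-q_t\|_\lambda^2\le\tfrac12\|Y_t-q_t\|_\lambda^2+\gamma_t\langle V^{\mathcal P}(\bar X_t),Y_t-q_t\rangle_\lambda+e_t, \tag{A.2}
$$

where $e_t=\gamma_t\langle\xi_t,Y_t-q_t\rangle_\lambda+\frac12\gamma_t^2\|\hat V_t^{\mathcal P}\|_\lambda^2$.

Put $\nu=\frac12\min\{b+c-1,\;c-b-\frac12\}>0$.

**Lemma A.2.** *Let $z_t$ be $\mathcal F_t$-measurable and uniformly bounded. Suppose that $|e_t-\gamma_t\langle\xi_t,z_t\rangle|\le C(\gamma_t\delta_t+\gamma_t^2/\delta_t^2)$, as is the case in (A.2). Then*

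$$\zeta_T=\sup_{T\le s\le t}\Big|\sum_{l=s}^te_l\Big|$$

*satisfies $\mathbb E\zeta_T\le CT^{-2\nu}$, and $\zeta_T=O(T^{-\nu})$ almost surely.*

*Proof.* By (A.1), $e_t$ is a martingale difference of size $O(t^{b-c})$ plus a term of size $O(t^{-b-c}+t^{2b-2c})$. Doob's $L^2$ inequality gives

$$\mathbb E\zeta_T\le C\big(T^{1/2+b-c}+T^{1-b-c}+T^{1+2b-2c}\big)\le CT^{-2\nu}.$$

Hence $\sum_l2^{l\nu}\zeta_{2^l}$ has finite mean. Since $\zeta_T$ is nonincreasing, the second claim follows. ∎

**Lemma A.3.** *Suppose that $0\le D_t\le C_0$ and that $D_{t+1}\le D_t+\gamma_tg_t+e_t$ for $T\le t<T'$, where $\gamma_t>0$ is nonincreasing. Assume that $g_t\le C_0$, that $g_t\le-\rho<0$ whenever $D_t>\varepsilon$, and that every sum of consecutive $e_t$ is at most $\zeta\ge0$. Then*

$$D_t\le\varepsilon+C_0\gamma_T+\zeta\qquad\text{for all }t\le T'\text{ with }\rho\sum_{s=T}^{t-1}\gamma_s\ge C_0.$$

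*Proof.* If $D_s\le\varepsilon$ for some $s\in[T,t]$, sum the recursion from the last such $s$. Otherwise, sum it from $T$, which gives $D_t\le\zeta$. ∎

## Appendix B. Properties of the delay mechanisms

Fix a policy for player 1, a parameter $|\theta|\le\theta_0$ and a block index $K$. The *reference run* is the play of $\mathcal G$ under the reference mechanism. Along any run, define

$$
\hat u_t=\mathbf 1\{U_t^1\le u^1(\hat X_t)\},\qquad \hat u'_t=\mathbf 1\{U_t^1\le u_\theta^1(\hat X_t)\},\qquad S_t=\sum_{\tau_K<s\le t}(\hat u_s'-\hat u_s).
$$

In the reference run, let $I_K$ be the event that $X_t^j$ is interior for all $t>\tau_K$, and let $\omega_K=\sup_{s,t>\tau_K}\|X_t^j-X_s^j\|$.

**Lemma B.1.** *There are a constant $C_1$ and a random variable $\chi_K\ge0$ with $\mathbb E\chi_K\le C\tau_K^{-2\nu}$ such that, on $I_K$,*

$$\sup_{t\ge\tau_K}t^{-c}|S_t|\le C_1|\theta|\omega_K+\chi_K.$$

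*Proof.* A point whose projection is interior equals its projection. So on $I_K$ we have $X_{s+1}^j-X_s^j=\gamma_s\hat V_s^j$ for $s>\tau_K$. Therefore

$$
\gamma_s(\hat u'_s-\hat u_s)=\theta\langle v,X_{s+1}^j-X_s^j\rangle-\theta\gamma_s\langle v,\hat V_s^j-V^j(\hat X_s)\rangle+\gamma_s\big(\hat u_s'-\hat u_s-\theta h(\hat X_s)\big).
$$

The partial sums of the first term are at most $|\theta|\|v\|\omega_K$ in absolute value. Lemma A.2 applies to the second term, because $\|\hat X_s-\bar X_s\|\le C\delta_s$. The third term is a martingale difference bounded by $2\gamma_s$. By Doob's inequality, the supremum of its absolute partial sums has mean at most $C\tau_K^{1/2-c}\le C\tau_K^{-2\nu}$.

Finally, summation by parts gives

$$\gamma_t|S_t|\le2\max_{l\le t}\Big|\sum_{\tau_K<s\le l}\gamma_s(\hat u_s'-\hat u_s)\Big|.\qquad∎$$

Fix $\eta$ with $0<\eta\le\inf_kam_k/\tau_{k-1}^c$. This infimum is positive in both cases, since $\alpha'>c$. Let $\bar S_k=S_{\tau_{k-1}}$ if $|S_{\tau_{k-1}}|\le\eta\tau_{k-1}^c$, and let $\bar S_k=0$ otherwise.

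The *masking mechanism* follows the reference mechanism through block $K$. In each block $k>K$ it applies the quota $A_k-\bar S_k$. In case A, it computes $A_k$ from the fictitious rewards $\hat u_t$ of the head.

A *hybrid run* is one in which player 1 is paid $\hat u_t$ for $t\le\tau_K$ and $\hat u_t'$ afterwards.

**Lemma B.2.** *Drive the reference run and the masked hybrid run by the same random variables. Their sequences of play coincide forever with probability at least*

$$\mathbb P\big(I_K\cap\{C_1|\theta|\omega_K\le\eta/2\}\big)-\epsilon_K.$$

*Here $\epsilon_K\to0$ as $K\to\infty$, and $\epsilon_K$ depends on neither $\theta$ nor the policy.*

*Proof.* Let $E$ be the event that, in the reference run, the following hold for every $k>K$:

1. $|S_{\tau_{k-1}}|\le\eta\tau_{k-1}^c$;
2. $am_k\le A_k\le(1-a)m_k$;
3. each of the sequences $\hat u_t$ and $\hat u_t'$ has at least $m_k$ ones and $m_k$ zeros in the tail of $B_k$.

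*Probability of $E$.* In either sequence, each value has conditional probability at least $2a$ in every round. By the Azuma–Hoeffding inequality, it occurs fewer than $am$ times in $m$ given rounds with probability at most $e^{-2a^2m}$. For large $k$, the tail has at least $m_k/a$ rounds. Property 2 is automatic in case B. So, for large $K$, the probability that property 2 or 3 fails is at most $6\sum_{k>K}e^{-2a^2m_k}$, which tends to zero.

By Lemma B.1, property 1 holds on the event in the statement unless $\chi_K>\eta/2$. This has probability at most $C\tau_K^{-2\nu}/\eta$.

*The runs agree on $E$.* They agree through round $\tau_K$. Suppose that actions and feedback agree through round $\tau_{k-1}$, for some $k>K$. Player 1 receives nothing more until the end of round $\tau_k$, and the other players have the same payoffs in both runs. So the actions agree on $B_k$.

By properties 1 and 2, the masked quota is $A_k-S_{\tau_{k-1}}\in[0,m_k]$. By property 3, all quotas are filled. Thus, by the end of round $\tau_k$, player 1 has received exactly $\tau_{k-1}+m_k$ rewards in each run. In the hybrid run, their sum is

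$$
\Big(\sum_{s\le\tau_{k-1}}\hat u_s+S_{\tau_{k-1}}\Big)+\big(A_k-S_{\tau_{k-1}}\big)=\sum_{s\le\tau_{k-1}}\hat u_s+A_k,
$$

which is also their sum in the reference run. A binary multiset is determined by its size and its sum. Hence the batches delivered at $\tau_k$ agree. ∎

**Lemma B.3.** *In case B, the laws of play in the masked hybrid run and in the hybrid run under the blind mechanism are within total variation distance $C\eta$.*

*Proof.* We use Hellinger affinities, as in Kakutani's theorem [18]. With $l=m_k/4$, the normalizing constant of $\pi_k$ is $l(2l^2+1)/3$. A unit shift changes $2l$ entries of the unnormalized $\sqrt{\pi_k}$, each by one. So it moves $\sqrt{\pi_k}$ by at most $\sqrt{48}/m_k$ in Euclidean norm. By the triangle inequality,

$$\sum_A\sqrt{\pi_k(A)\pi_k(A+s)}\ge1-24s^2/m_k^2 .$$

Record as the history the players' random variables, the $U_t^i$, and the quotas actually applied. The two runs have the same conditional laws at every step, with one exception. The law of the $k$-th quota, $k>K$, is shifted by $\bar S_k$, which is determined by the past. Conditioning successively, the affinity between the laws of any finite history is at least $1-24\eta^2\Sigma$, where

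$$
\Sigma=\sum_k\frac{\tau_{k-1}^{2c}}{m_k^2}\le C\sum_tt^{2c-2\alpha'-\alpha}<\infty .
$$

Here we used $|B_k|\asymp\tau_{k-1}^\alpha$ and $2\alpha'+\alpha>1+2c$. Total variation is at most $\sqrt{2(1-\text{affinity})}\le\eta\sqrt{48\Sigma}$. This bound does not depend on the horizon, so it extends to infinite histories. ∎

**Lemma B.4.** *Let $\varrho_\theta=\max\{2a,\,1-|\theta|\|h\|_\infty/(2a)\}$. Under the masking or the blind mechanism, the law of play in $\mathcal G_\theta$ is at least $\varrho_\theta^{\tau_K}$ times the law of play in the corresponding hybrid run.*

*Proof.* Condition on all underlying random variables except $U_1^1,\dots,U_{\tau_K}^1$. In both runs, play is then the same function of player 1's first $\tau_K$ rewards. The probability of a given string of these rewards is a product of $\tau_K$ factors. Corresponding factors in the two runs lie in $[2a,1]$ and differ by at most $|\theta|\|h\|_\infty$. So each ratio is at least $\varrho_\theta$. ∎

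## Appendix C. Impossibility and regret analysis

*Proof of Theorem 1.* Use the reference mechanism of case A or case B, respectively. Fix $\epsilon\in(0,1/2)$, and choose $\eta$ so small that the bound of Lemma B.3 is at most $\epsilon$.

By hypothesis, $X_t^j$ converges almost surely to an interior point in the reference run. Hence $\mathbb P(I_K)\to1$, and $\omega_K\to0$ almost surely. By Lemma B.2, there is a $K$ such that, for all $|\theta|\le\theta_0$, the masked hybrid run converges to $x_*$ with probability at least $1-\epsilon$.

In $\mathcal G_\theta$, use the masking mechanism in case A and the blind mechanism in case B. Lemma B.4, together with Lemma B.3 in case B, gives

$$\mathbb P(\hat X_t\to x_*)\ge\varrho_\theta^{\tau_K}(1-2\epsilon)>0 .$$

As $\theta\to0$, the right side tends to $1-2\epsilon$. Since $\epsilon$ is arbitrary, the claim about the limit follows.

On the event $\hat X_t\to x_*$, we have

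$$\operatorname{Reg}^1(T)/T\to\max_{x^1}u_\theta^1(x^1;x_*^{-1})-u_\theta^1(x_*).$$

This limit is positive, because $x_*^1$ is interior and the gradient there is nonzero. ∎

*Proof of Theorem 2.* Work in case A. We first show that $\mathbb P(I_K)\to1$ uniformly over policies.

Apply (A.2) with $q_t=0$ and $D_t=Y_t^2/2$. The drift $(\hat X_t^1-Y_t)Y_t/8$ is at most $-1/4$ when $D_t>2$. By Lemma A.3, $D_t\le2+C\gamma_T+\zeta_T$ for all $t$ beyond a deterministic time that depends only on $T$. The boundary of $[-3,3]$ corresponds to $D_t=9/2$. The claim follows from Lemma A.2 and Markov's inequality.

Fix $\eta$, and choose $K$ with $\mathbb P(I_K)-\epsilon_K\ge1/2$ for every policy. Then choose $\theta\in(0,\theta_0]$ with $6C_1\theta\le\eta/2$ and $\varrho_\theta^{\tau_K}\ge1/2$. Since $\omega_K\le6$, Lemma B.2 shows that the reference and masked hybrid runs coincide with probability at least $1/2$.

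The regret in $\mathcal G_\theta$ equals $\frac18\sum_{t\le T}(\hat X_t^1-\theta)^2$, and $x^2+(x-\theta)^2\ge\theta^2/2$ for all $x$. When the runs coincide, the regrets for $\mathcal G_0$ and $\mathcal G_\theta$ therefore add up to at least $\theta^2T/16$. Their expectations add up to at least $\theta^2T/32$. By Lemma B.4, passing from the hybrid run to $\mathcal G_\theta$ loses at most a further factor of $2$. ∎

## Appendix D. Convergence to Nash equilibrium

In this appendix, $x$ denotes a profile of the delayed players and $y$ a profile of the prompt players. The equilibrium is written $(x_*,y_*)$. If there are no prompt players, all terms involving $y$ are dropped.

For fixed $x$, the prompt players face a strictly monotone game with a unique equilibrium $y(x)$. The map $y(\cdot)$ has a closed graph and takes values in a compact set, so it is continuous. Define $F(x)=V^{\mathcal D}(x,y(x))$.

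**Lemma D.1.** *If $y\ne y(x)$, then $\langle V^{\mathcal P}(x,y),y-y(x)\rangle_\lambda<0$. In a strongly monotone game, this quantity is at most $-\mu\|y-y(x)\|_\lambda^2$. Moreover, $\langle F(x),x-x_*\rangle_\lambda<0$ for $x\ne x_*$.*

*Proof.* The first two claims follow from monotonicity and the inequality $\langle V^{\mathcal P}(x,y(x)),y-y(x)\rangle_\lambda\le0$. The same argument in the full game gives

$$\langle F(x),x-x_*\rangle_\lambda+\langle V^{\mathcal P}(x,y(x)),y(x)-y_*\rangle_\lambda<0.$$

The second term is nonnegative by the definition of $y(x)$. ∎

**Lemma D.2.** *Let $\varepsilon_k=\max\{\|Y_t-y(\tilde x_k)\|:T_k+\ell_k/k\le t<T_{k+1}\}$. Almost surely, $\varepsilon_k\to0$. In case 3 of Theorem 3, $\varepsilon_k=o(\sigma_k)$ almost surely.*

*Proof.* Apply (A.2) with $q_t=y(\tilde x_k)$ during epoch $k$, and put $D_t=\frac12\|Y_t-y(\tilde x_k)\|_\lambda^2$. The step-sizes in the first $\ell_k/k$ rounds of the epoch add up to at least a constant times $T_k^{1-c}k^{-3/2}$, which tends to infinity.

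Fix $\varepsilon>0$. The delayed players' actions are within $C\sigma_k$ of $\tilde x_k$. By Lemma D.1 and compactness, there is a $\rho>0$ such that, for large $k$, the drift in (A.2) is at most $-\rho$ whenever $D_t>\varepsilon$. Lemmas A.2 and A.3 give the first claim.

In case 3, the delayed players play exactly $\tilde x_k$ in all but a bounded number of rounds. We absorb these rounds into $e_t$, which adds $O(\gamma_{T_k})$ to $\zeta$. Lemma A.3 then applies with $\varepsilon=T_k^{-(1-c)/2}$ and $\rho=2\mu\varepsilon$. It gives $\varepsilon_k^2=O(T_k^{-(1-c)/2}+T_k^{-\nu})$. This is $o(\sigma_k^2)$, since $\sigma_k\ge rk^{-1/5}$ and $T_k$ grows faster than any power of $k$. ∎

**Lemma D.3.** *In each case of Theorem 3, $\hat g_k-F(x_k)\to0$ almost surely.*

*Proof.* We treat cases 1 and 2 together. Fix a delayed player $i$. Let $R_m^0$ be its total reward *generated* in block $m$, and put $G_m=n^iR_m^0Z_m^i/(\sigma_kL_k)$.

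*Delay error.* At any time in epoch $k$, at most $\Delta_k$ rewards are outstanding. In case 1, this gives $|R_m^i-R_m^0|\le\Delta_k$. So, for large $k$, replacing $R_m^i$ by $R_m^0$ in (4) changes the estimate by at most $C\Delta_k/(\sigma_kL_k)\le Cw_k^{1/5}$. In case 2, at most $\Delta_k$ terms of (4) are missing, so the change is at most $C\Delta_k/(\sigma_k\ell_k)\to0$. Both bounds hold pathwise, for every mechanism.

*Reaction of the opponents.* Let $t_m$ be the first round of block $m$, and let $\mathcal H_m$ be the history before the vectors $Z_m$ are drawn. Apply (A.2) with $q_t=Y_{t_m}$. By (A.1) and $c>2b$, we have $\mathbb E[e_t\mid\mathcal F_t]\le C\gamma_t$. Hence, for $t$ in the block,

$$\mathbb E\big[\|Y_t-Y_{t_m}\|^2\mid\mathcal H_m\big]\le C\gamma_{T_k}L_k\le Cw_k^{3/5}.$$

In $\mathbb E[G_m\mid\mathcal H_m]$, first replace each reward by its conditional mean $u^i(\hat X_t)$. Then replace the prompt players' actions by $Y_{t_m}$. The second step costs at most $C(w_k^{3/10}+\delta_{T_k})/\sigma_k\to0$. Lemma A.1 now gives

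$$\mathbb E[G_m\mid\mathcal H_m]=V^i(x_k,Y_{t_m})+o(1),$$

with a deterministic error bound that is uniform in $m$.

*Sampling error.* Since $\|G_m\|\le n^i/\sigma_k$, the average of the martingale differences $G_m-\mathbb E[G_m\mid\mathcal H_m]$ has second moment at most $C/(\sigma_k^2M_k)$. For large $k$, $M_k$ is at least a constant times $T_k^{1-c}/\sqrt k$. So these moments are summable in $k$, and the average tends to zero almost surely.

We have shown that $\hat g_k^i=M_k^{-1}\sum_mV^i(x_k,Y_{t_m})+o(1)$. A vanishing fraction of the blocks start before $T_k+\ell_k/k$. Lemma D.2 and uniform continuity complete cases 1 and 2.

In case 3, for large $k$, every window is longer than $\Delta_k+3$. The rewards received in a window then consist of the reward of its own probing round and at least two rewards of non-probing rounds. All of them were generated after $T_k+\ell_k/k$. Let

$$u=u^i(\tilde x_k,y(\tilde x_k)),\qquad u'=u^i(\tilde x_k+\sigma_ke,y(\tilde x_k)).$$

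By Lemma D.2 and $\delta_{T_k}=o(\sigma_k)$, the probing reward is $u'+o(\sigma_k)$, and all the others are $u+o(\sigma_k)$, uniformly. Therefore

$$\max+\min-2\,\mathrm{median}=u'-u+o(\sigma_k).$$

Dividing by $\sigma_k$ gives the corresponding coordinate of $F(\tilde x_k)+o(1)=F(x_k)+o(1)$. ∎

*Proof of Theorem 3.* Let $D_k=\frac12\|x_k-x_*\|_\lambda^2$. By (3) and Lemma D.3, almost surely,

$$D_{k+1}\le D_k+k^{-1/4}\big(\langle F(x_k),x_k-x_*\rangle_\lambda+o(1)\big).$$

By Lemma D.1 and compactness, Lemma A.3 applies for every $\varepsilon>0$ from some index on, with $\zeta=0$. Hence $x_k\to x_*$, and the delayed players' actions converge to $x_*$.

Next, apply (A.2) with $q_t=y_*=y(x_*)$. Its drift is $\langle V^{\mathcal P}(x_*,Y_t),Y_t-y_*\rangle_\lambda+o(1)$. Lemmas D.1, A.2 and A.3 give $Y_t\to y_*$. Since $\delta_t\to0$, the whole sequence of play converges.

Finally, consider a single agent facing a fixed sequence $u_t$. The proof of Lemma D.3, without the opponents' reaction, shows that almost surely

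$$\hat g_k-\ell_k^{-1}\sum_{T_k\le t<T_{k+1}}\nabla u_t(x_k)\to0 .$$

In particular, the $\hat g_k$ are bounded. By concavity, the regret over the first $K$ epochs is at most $\max_x\sum_{k\le K}\ell_k\langle\hat g_k,x-x_k\rangle+o(T_{K+1})$. By (3),

$$\langle\hat g_k,x-x_k\rangle\le\tfrac12k^{1/4}\big(\|x_k-x\|^2-\|x_{k+1}-x\|^2\big)+\tfrac12k^{-1/4}\|\hat g_k\|^2 .$$

Since $\ell_kk^{1/4}$ is increasing, summation by parts bounds the weighted sum by

$$O\Big(\ell_KK^{1/4}+\sum_{k\le K}\ell_kk^{-1/4}\Big)=o(T_{K+1}).$$

An unfinished epoch adds at most $\ell_{K+1}=o(T_{K+1})$. ∎

## References

1. A. Héliou, P. Mertikopoulos, Z. Zhou. Gradient-free online learning in games with delayed rewards. ICML 2020; arXiv:2006.10911.
2. I. Bistritz, Z. Zhou, X. Chen, N. Bambos, J. Blanchet. No weighted-regret learning in adversarial bandits with delays. JMLR, 2022.
3. Y. Wan, C. Yao, M. Song, L. Zhang. Improved regret for bandit convex optimization with delayed feedback. arXiv:2402.09152, 2024.
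4. A. Ryabchenko, I. Attias, D. M. Roy. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634, 2026.
5. Y. Huang, J. Hu. A bandit learning method for continuous games under feedback delays with residual pseudo-gradient estimate. arXiv:2303.16433, 2023.
6. E. Esposito, A. Jacobsen, H. Qiu, A. Ryabchenko, M. Zhang. Optimal learning in games with arbitrary delays: best-of-both-worlds for self-play and adversarial opponents. arXiv:2611.07773, 2026.
7. C. Pike-Burke, S. Agrawal, C. Szepesvári, S. Grünewälder. Bandits with delayed, aggregated anonymous feedback. ICML 2018.
8. N. Cesa-Bianchi, C. Gentile, Y. Mansour. Nonstochastic bandits with composite anonymous feedback. COLT 2018.
9. T. Lancewicki, S. Segal, T. Koren, Y. Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. ICML 2021.
10. Z. Wan, X. Sun, J. Zhang. Bounded memory adversarial bandits with composite anonymous delayed feedback. arXiv:2204.12764, 2022.
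11. T. Zrnic, E. Mazumdar, S. S. Sastry, M. I. Jordan. Who leads and who follows in strategic classification? NeurIPS 2021.
12. R. Loftin et al. Uncoupled learning of differential Stackelberg equilibria with commitments. arXiv:2302.03438, 2023.
13. A. Y. Ng, D. Harada, S. Russell. Policy invariance under reward transformations: theory and application to reward shaping. ICML 1999.
14. J. C. Spall. A one-measurement form of simultaneous perturbation stochastic approximation. Automatica, 1997.
15. A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. SODA 2005.
16. V. S. Borkar. Stochastic approximation with two time scales. Systems & Control Letters, 1997.
17. J. B. Rosen. Existence and uniqueness of equilibrium points for concave N-person games. Econometrica, 1965.
18. S. Kakutani. On equivalence of infinite product measures. Annals of Mathematics, 1948.
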